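# Neural Temporal-Difference Learning Attains the Minimax Rate Without Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Yang, Lee, and Wang proved that projected temporal-difference learning (TD) with a wide two-layer ReLU network converges at the rate $T^{-1/2}$ in mean-squared error. Later work obtains faster rates only under additional conditions, such as a spectral gap. We determine the optimal rate and show that neural TD attains it. If the Q-function has norm at most $B$ in the Hilbert space of the neural tangent kernel on the unit sphere of $\mathbb R^d$, then averaged neural TD, run without projection along one Markov trajectory, has error of order
$$B^2\Bigl(\frac{\sigma^2}{B^2(1-\gamma)^2T}\Bigr)^{d/(2d-1)}$$
for all large $T$. Here $\gamma$ is the discount factor and $\sigma^2$ bounds the variance of the Bellman residual. The bound has no logarithmic or mixing-time factor, and no estimator improves on it by more than a factor depending on $d$. Under the regularity condition of Cai et al., the width needed for error $\epsilon$ drops from $O(\epsilon^{-4})$ to $\widetilde O(\epsilon^{-3/2})$.

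## 1 Introduction

TD (Sutton, 1988) estimates the value function of a policy by taking one semigradient step per observed transition. With a neural network as the function approximator, it is the usual critic in deep reinforcement learning. This paper asks whether such a simple update uses its samples as efficiently as any estimator can.

The first nonasymptotic guarantee is due to Cai et al. (2019). They project the weights of a two-layer ReLU network of width $m$ onto a ball after every step. Their main result (Theorem 4.6) bounds the mean-squared distance to a projected Bellman fixed point by $O(T^{-1/2}+m^{-1/4})$. Their Proposition 4.7 transfers this bound to the true Q-function, up to an approximation error. Subsequent work reduces the width, or removes the projection at the price of a slower rate. Ke et al. (2024) obtain the rate $\widetilde O(1/T)$ when all nonzero eigenvalues of the feature covariance exceed some $\lambda_0$ independent of the width. That condition bounds the rank of the covariance by its trace divided by $\lambda_0$, so it makes the problem finite-dimensional. For general continuous state spaces, the best rate known to us is still $T^{-1/2}$.

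Three difficulties stand in the way of a faster rate. (i) It requires a stepsize $\eta$ with $\eta^2T\to\infty$. The standard descent inequality accumulates noise of order $\eta^2T$, so it no longer keeps the weights near their initialization. (ii) The mean TD update is not symmetric and does not commute with the feature covariance, so the spectral calculations used for least squares do not apply. (iii) The ReLU gradient is discontinuous, and along a trajectory it is evaluated at points that are correlated with the weights.

**Contribution:** We prove that neural TD without projection converges at the rate $T^{-d/(2d-1)}$, under independent or Markov sampling and for every stationary distribution. A lower bound matches the dependence on $T$, $B$, $\sigma$, and $1-\gamma$. The exponent approaches $1/2$ as $d$ grows, and the lower bound shows that this is unavoidable. The table lists sufficient sample sizes and widths for squared error $\epsilon$, omitting logarithms.

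| Reference | Projection | Condition | Samples | Width |
|---|---|---|---|---|
| Cai et al. (2019) | $\ell_2$ | Assumption 4.1 | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Cayci et al. (2021) | none | bounded $\beta$ in (2.2) | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Cayci et al. (2021) | max-norm | bounded $\beta$ in (2.2) | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| Tian et al. (2023) | $\ell_2$ | smooth activation | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Ke et al. (2024) | $\ell_2$ | smooth activation, gap $\lambda_0$ | $\lambda_0^{-2}\epsilon^{-1}$ | $\lambda_0^{-2}\epsilon^{-2}$ |
| Corollary 4.3(a) | none | Assumption 4.1 | $\epsilon^{-2+1/d}$ | $\epsilon^{-3/2}$ |
| Corollary 4.3(b) | none | Assumption 4.1, larger initialization | $\epsilon^{-2+1/d}$ | $\epsilon^{-1}$ |
| Corollary 4.3(c) | none | any stationary distribution | $\epsilon^{-2+1/d}$ | $\epsilon^{-3-3/d}$ |

The proof compares the weights with a moving target, namely a fixed solution plus a linear process that carries the Bellman noise. We bound this process by an effective dimension using energy inequalities that need no symmetry. This resolves (i) and (ii). For (iii), we bound the linearization error in operator norm, uniformly over a ball of weights, in a form that survives a delay of the order of the mixing time.

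**More Related Work:** The rate itself is familiar from kernel methods. Duan et al. (2021) prove upper and lower bounds of the same form for kernel least-squares TD, a batch estimator, with independent samples. Our lower bound is a standard construction adapted to the present function class. Zou et al. (2025) give entropy-dependent rates for a kernel TD critic. For online kernel TD, Berthier et al. (2022) obtain $\widetilde O(T^{-1/2})$ when the value function lies in the Hilbert space. For regression, which is the case $\gamma=0$, minimax rates for trained networks appear in Nitanda and Suzuki (2020), Nguyen and Mücke (2023), and Zhou et al. (2026).

For linear TD, Kobeissi and Berthier (2026) prove a $1/T$ rate without a spectral gap. They use independent samples, and their variance term is proportional to the number of features. Lee and Orabona (2026) treat unprojected linear TD along a trajectory, with a gap-free rate of $\widetilde O(T^{-1/2})$.

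Several tools below come from earlier work. The monotonicity of TD goes back to Tsitsiklis and Van Roy (1997), and Lemma C.1 is a form of the Dirichlet identity of Ollivier (2018) and Liu and Olshevsky (2021). Isolating an additive-noise process follows Aguech et al. (2000), Bach and Moulines (2013), and Dieuleveut and Bach (2016). Delaying the iterate by a mixing time follows Bhandari et al. (2018). Replacing projection by a stopping time follows Cayci et al. (2021).

## 2 Background

Section 2.1 describes the policy evaluation problem, and Section 2.2 the function class.

### 2.1 Policy Evaluation

Fix a policy $\pi$ in a Markov decision process with discount factor $\gamma\in[0,1)$. As in Cai et al. (2019), state-action pairs are identified with points $x$ of the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge3$. Given $x$, the process generates a reward $r$ with $|r|\le\bar r$ and a next pair $x'\sim P(x,\cdot)$. Let $\mu$ denote a stationary distribution of $P$, and also the law of $z=(x,r,x')$ when $x\sim\mu$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\|\cdot\|$ for the Euclidean norm.

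The Q-function $Q^\pi(x)=\mathbb E[\sum_{t\ge0}\gamma^tr_t\mid x_0=x]$ is bounded by $\bar Q=\bar r/(1-\gamma)$. Its Bellman residual $\zeta=r+\gamma Q^\pi(x')-Q^\pi(x)$ satisfies
$$\mathbb E[\zeta\mid x]=0,\qquad|\zeta|\le2\bar Q,\qquad\mathbb E[\zeta^2\mid x]\le\sigma^2,\tag{2.1}$$
where $\sigma>0$ is any constant for which the last inequality holds for all $x$.

**Assumption 2.1 (Sampling).** The tuples $z_t=(x_t,r_t,x_t')$ follow one of two models.

1. They are independent with law $\mu$. In this case we set $t_{\rm mix}=1$.
2. They form a trajectory with $x_0\sim\mu$ and $x_{t+1}=x_t'$. For some integer $t_{\rm mix}\ge1$, we have $\sup_xd_{\rm TV}(P^{kt_{\rm mix}}(x,\cdot),\mu)\le2^{-k}$ for all $k\ge1$.

### 2.2 Function Class

Let $w$ be uniform on $\mathbb S$. The space $\mathcal H$ consists of the functions
$$f(x)=\mathbb E_w\bigl[\mathbf 1\{w^\top x>0\}\,\beta(w)^\top x\bigr],\qquad\|f\|_{\mathcal H}^2=\min_\beta\mathbb E_w\|\beta(w)\|^2,\tag{2.2}$$
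where the minimum is over the square-integrable $\beta:\mathbb S\to\mathbb R^d$ that represent $f$. This is the reproducing kernel Hilbert space of the neural tangent kernel $x^\top y\cdot\mathbb P(w^\top x>0,w^\top y>0)$. It is the space used in Appendix A of Cai et al. (2019).

## 3 Neural Temporal-Difference Learning

For even $m$, the network and its gradient are
$$\hat Q(x;W)=\frac1{\sqrt m}\sum_{j=1}^mb_j\max\{W_j^\top x,0\},\qquad\nabla_{W_j}\hat Q(x;W)=\frac{b_j}{\sqrt m}\mathbf 1\{W_j^\top x>0\}\,x.$$

> **Algorithm 1: Neural TD without projection**
>
> 1. **Initialization:** Draw $w_1,\dots,w_{m/2}$ uniformly from $\mathbb S$, independently of each other and of the data. For $j\le m/2$, set $w_{j+m/2}=w_j$, $b_j=1$, and $b_{j+m/2}=-1$. For all $j$, set $W_j(0)=\alpha w_j$, where $\alpha\ge1$ (by default $\alpha=1$).
> 2. **TD update:** For $t=0,\dots,T-1$, set
> $$\delta_t=\hat Q(x_t;W(t))-r_t-\gamma\hat Q(x_t';W(t)),\qquad W(t+1)=W(t)-\eta\delta_t\nabla_W\hat Q(x_t;W(t)).$$
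> 3. **Output:** $\hat Q_{\rm out}$ is $\hat Q(\cdot\,;\overline W)$ truncated to $[-\bar Q,\bar Q]$, where $\overline W=T^{-1}\sum_{t<T}W(t)$.

Besides omitting the projection, this differs from the algorithm of Cai et al. in two ways. First, the initial weights are normalized and paired. Pairing, also used by Cayci et al. (2021), makes $\hat Q(\cdot\,;W(0))=0$. The parameter $\alpha$ is the lazy-training scale of Chizat et al. (2019). Second, the final output is truncated. This serves only to control the error on an event of probability $O(1/T)$.

## 4 Main Results

Section 4.1 gives the upper bound, and Section 4.2 the matching lower bound. Throughout, $C$ denotes an absolute constant. The letter $K$ denotes a constant that depends only on $d$ and, when Assumption 4.1 is used, on $c_0$. Both may change between occurrences.

### 4.1 Global Convergence

The following is Assumption 4.3 of Cai et al. (2019). Here it is optional and affects only the required width.

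**Assumption 4.1 (Regularity of $\mu$).** There is $c_0>0$ such that $\mu(\{x:|w^\top x|\le\rho\})\le c_0\rho$ for all $w\in\mathbb S$ and $\rho\ge0$.

Let $\ell=\lceil\log_2(dmT)\rceil$ and $\tau=t_{\rm mix}\ell$, and define
$$\kappa=\begin{cases}m^{-1}+(\alpha^2m)^{-2/3}&\text{under Assumption 4.1},\\ m^{-1/3}+\eta^{1/2}m^{-1/6}&\text{for arbitrary }\mu.\end{cases}$$

**Theorem 4.2 (Convergence of Stochastic Update).** There are an absolute constant $C_1\ge1$ and a constant $c_1\in(0,1/7]$, depending only on $d$ and (if used) $c_0$, for which the following holds under Assumption 2.1. Let $B>0$ and $f^\circ\in\mathcal H$ satisfy
$$\|f^\circ\|_{\mathcal H}^2+\eta T\|f^\circ-Q^\pi\|_\mu^2\le B^2.$$
Define
$$R^2=C_1\Bigl(1+B^2+\bar Q^2+\frac{\ell\sigma^2\eta(\eta T)^{1-1/d}}{1-\gamma}\Bigr),\qquad\Gamma=\frac{R^4\tau^2}{1-\gamma}\Bigl(\eta^2+\frac1T+\kappa\Bigr),$$
and suppose that
$$\eta T\,\Gamma\le c_1B^2.\tag{4.1}$$
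Then, with $L=(1-\gamma)\eta T$, the output of Algorithm 1 satisfies
$$\mathbb E\|\hat Q_{\rm out}-Q^\pi\|_\mu^2\le C\Bigl(\frac{B^2}L+\frac{\sigma^2L^{1-1/d}}{(1-\gamma)^2T}\Bigr),\tag{4.2}$$
where the expectation is over the initialization and the data. Moreover, $\max_{t<T}\|W(t)-W(0)\|\le3R$ with probability at least $1-C/T$.

*Proof.* See Appendix A.1.

The width, the mixing time, and all logarithms enter only through (4.1). Balancing the two terms of (4.2) gives the rate.

**Corollary 4.3 (Rate of Convergence to $Q^\pi$).** Suppose Assumption 2.1 holds, $\|f^\circ\|_{\mathcal H}\le B$, and $\|f^\circ-Q^\pi\|_\mu\le\epsilon_0$. Set
$$L_*=\Bigl(\frac{B^2(1-\gamma)^2T}{\sigma^2}\Bigr)^{\frac d{2d-1}},\qquad\eta=\min\Bigl\{\frac{L_*}{(1-\gamma)T},\frac{B^2}{\epsilon_0^2T}\Bigr\},$$
where the second entry is infinite if $\epsilon_0=0$. Let $m\le T^{10}$, and assume one of the following.

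- (a) Assumption 4.1 holds, $\alpha=1$, and $m\ge T^{3d/(4d-2)}\log^7T$.
- (b) Assumption 4.1 holds, $\alpha=m^{1/4}$, and $m\ge T^{d/(2d-1)}\log^5T$.
- (c) $\mu$ is arbitrary, $\alpha=1$, and $m\ge T^{3(d+1)/(2d-1)}\log^{25}T$.

Then for all $T\ge T_0(d,c_0,B,\bar r,\sigma,\gamma,t_{\rm mix})$,
$$\mathbb E\|\hat Q_{\rm out}-Q^\pi\|_\mu^2\le CB^2\Bigl(\frac{\sigma^2}{B^2(1-\gamma)^2T}\Bigr)^{\frac d{2d-1}}+\frac{C\epsilon_0^2}{1-\gamma}.$$

*Proof.* See Appendix A.2.

Since $d\ge3$, case (a) needs only $o(T)$ neurons. For arbitrary $\mu$ and $Q^\pi\in\mathcal H$, one may also take $\eta=T^{-1/2}$ in Theorem 4.2. This gives error $\epsilon$ with $O(\epsilon^{-2})$ samples at the width $\widetilde O(\epsilon^{-3})$, where the projection-free bound of Cayci et al. (2021) needs $\epsilon^{-3}$ samples.

We measure the error against $Q^\pi$, as in Proposition 4.7 of Cai et al. (2019). When $\epsilon_0>0$, we make no claim about convergence to their projected fixed point, which depends on a projection radius that Algorithm 1 does not have.

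### 4.2 Minimax Optimality

**Theorem 4.4 (Lower Bound).** Let $B,\sigma>0$ and $\gamma\in[0,1)$, and put $\rho=(\sigma^2/(B^2(1-\gamma)^2T))^{1/(2d-1)}$. Suppose $T$ is so large that $\rho\le1/4$ and $B^2\rho^d\le\sigma^2$. Under either sampling model, for every estimator $\tilde Q$ based on $T$ tuples, there is an instance on which
$$\mathbb E\|\tilde Q-Q^\pi\|_\mu^2\ge c(d)\,B^2\Bigl(\frac{\sigma^2}{B^2(1-\gamma)^2T}\Bigr)^{\frac d{2d-1}},$$
where $c(d)>0$ depends only on $d$. The instance has $\|Q^\pi\|_{\mathcal H}\le B$, $\bar r\le\sigma$, $|\zeta|\le\sigma$, and $t_{\rm mix}\le\lceil1/(1-\gamma)\rceil$, and it satisfies Assumption 4.1 with $c_0=\sqrt d$.

*Proof.* See Appendix A.3.

## 5 Proof Sketch

We state the four lemmas behind Theorem 4.2 and assume its hypotheses throughout. The constants $C$ and $K$ in the proofs do not depend on $C_1$ or $c_1$, so we may take $C_1$ large and $c_1$ small. Since $R\ge\max\{1,B\}$ and $\kappa\ge1/m$, condition (4.1) implies
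$$\eta\tau^2\le c_1(1-\gamma),\qquad\eta T\ell\le m.\tag{5.1}$$

Write $\theta_t=W(t)-W(0)$ and $\phi(x)=\nabla_W\hat Q(x;W(0))$, and let $f_v=\phi^\top v$ for $v\in\mathbb R^{md}$. The network is 1-Lipschitz in $W$, and its gradients have norm at most 1. For a function $f$, define
$$\Delta f(z)=f(x)-\gamma f(x'),\qquad\mathcal E(f)=\mathbb E_\mu[f(x)\Delta f(z)].$$
Let
$$\Sigma=\mathbb E_\mu[\phi(x)\phi(x)^\top],\qquad A=\mathbb E_\mu\bigl[\phi(x)(\phi(x)-\gamma\phi(x'))^\top\bigr],$$
so that $u^\top Av=\mathbb E_\mu[f_u\Delta f_v]$. Finally, $\mathcal G_t$ is the $\sigma$-field generated by $W(0),z_0,\dots,z_{t-1}$. For $t\le0$ it is generated by $W(0)$ alone.

### 5.1 Local Linearization in Operator Norm

For $a,a'\in[0,\infty)^m$, define
$$I_j(x)=\mathbf 1\{|W_j(0)^\top x|\le a_j\},\qquad\chi=\frac1m\sum_jI_j,\qquad q=\frac1{\sqrt m}\sum_ja_j'I_j.$$
Let $\theta\in\mathbb R^{md}$ have blocks with $\|\theta_j\|\le a_j$. Unless $I_j(x)=1$, neuron $j$ has the same activation at $x$ under $W(0)$ and $W(0)+\theta$. Hence $D=\nabla_W\hat Q(x;W(0)+\theta)-\phi(x)$ satisfies
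$$\|D\|^2\le\chi(x),\qquad|v^\top D|\le q(x)\quad\text{if }\|v_j\|\le a_j'\text{ for all }j.\tag{5.2}$$
The linearization error of a single neuron is at most $\|\theta_j\|/\sqrt m$, so also
$$|\hat Q(x;W(0)+\theta)-f_\theta(x)|\le q(x)\quad\text{if }\|\theta_j\|\le\min\{a_j,a_j'\}\text{ for all }j.\tag{5.3}$$

Put $\omega=R\sqrt{d^3\eta\ell/(1-\gamma)}$. By (5.1), $\omega\le R$ when $c_1$ is small.

**Lemma 5.1 (Local Linearization).** With probability at least $1-1/T$, the following holds for all $a,a'$ of norm at most $4R$:
$$\|q\|_\mu^2+\omega\,\mathbb E_\mu q+\eta\tau R^2\,\mathbb E_\mu\chi\le K\Gamma.\tag{5.4}$$
Under Assumption 4.1, on the same event, $\|q\|_\mu^2\le K(R^4(\alpha^2m)^{-2/3}+R^2\ell/m)$.

*Proof.* See Appendix B.1.

The corresponding bound in Cai et al. (2019) decays as $m^{-1/2}$. The gain comes from the small overlap between the sets on which different neurons switch.

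Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Its effective dimension at level $L'>0$ is $\mathcal N(L')=\sum_i\min\{1,L'\lambda_i\}$.

**Lemma 5.2 (Representation and Effective Dimension).** With probability at least $1-C/T$, there is a vector $u$, determined by the initialization, with
$$\|u\|\le2B,\qquad\eta T\|f_u-Q^\pi\|_\mu^2\le CB^2,$$
and $\mathcal N(L')\le30(L')^{1-1/d}$ for both $L'=L$ and $L'=\eta T$.

*Proof.* See Appendix B.2.

We call the initialization *good* if the conclusions of Lemmas 5.1 and 5.2 hold.

### 5.2 Bounds for the Noise Process

Let $\zeta_t=\zeta(z_t)$ and $M=I-\eta A$. Define
$$y_0=0,\qquad y_{t+1}=My_t+\eta\zeta_t\phi(x_t),\qquad\bar y=\frac1T\sum_{t<T}y_t.$$
The inputs $\zeta_t\phi(x_t)$ are martingale differences under both sampling models. This is why (4.2) contains no mixing time.

**Lemma 5.3 (Variance Bound).** Conditionally on a good initialization,
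$$\mathbb E\|f_{\bar y}\|_\mu^2\le\frac{10\sigma^2\mathcal N(L)}{(1-\gamma)^2T}.$$
Also, with probability at least $1-C/T$, we have $\|y_t\|\le R$ and $\|f_{y_t}\|_\infty\le\omega$ for all $t\le T$.

*Proof.* See Appendix B.3.

### 5.3 Descent Towards a Moving Target

Let $v_t=\theta_t-u-y_t$. The leading noise term cancels in the increments of $v_t$. As a result, the usual error term of order $\eta$ is replaced by $\Gamma$, in which the stepsize appears through $\eta^2$.

**Lemma 5.4 (Stochastic Descent Lemma).** Conditionally on a good initialization, with probability at least $1-C/T$,
$$\max_{t<T}\|\theta_t\|\le3R,\qquad\frac1T\sum_{t<T}\|f_{v_t}\|_\mu^2\le\frac{CB^2}L.$$

*Proof.* See Appendix B.4.

Averaging $\theta_t=u+y_t+v_t$ over $t$ now yields the two terms of (4.2).

## 6 Conclusions

With a suitable constant stepsize and iterate averaging, neural TD is minimax optimal over balls of the neural tangent kernel space. It needs no projection, spectral gap, or independence between samples. We have not shown that the width requirements are optimal, and the stepsize depends on $T$ and on problem parameters. Deeper networks and Q-learning are not covered.

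## References

- Aguech, R., Moulines, E., and Priouret, P. (2000). On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.* 39.
- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- Berthier, E., Kobeissi, Z., and Bach, F. (2022). A non-asymptotic analysis of non-parametric temporal-difference learning. arXiv:2205.11831.
- Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450.
- Cai, Q., Yang, Z., Lee, J. D., and Wang, Z. (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Cayci, S., Satpathi, S., He, N., and Srikant, R. (2021). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
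- Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44.
- Duan, Y., Wang, M., and Wainwright, M. J. (2021). Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.
- Ke, Z., Wen, Z., and Zhang, J. (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. arXiv:2405.04017.
- Kobeissi, Z. and Berthier, E. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- Lee, W.-C. and Orabona, F. (2026). A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981.
- Liu, R. and Olshevsky, A. (2021). Temporal difference learning as gradient splitting. *ICML*.
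- Nguyen, M. and Mücke, N. (2023). How many neurons do we need? arXiv:2309.08044.
- Nitanda, A. and Suzuki, T. (2020). Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. arXiv:2006.12297.
- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Rubin, B. (1999). Inversion and characterization of the hemispherical transform. *J. Anal. Math.* 77.
- Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- Tian, H., Paschalidis, I. C., and Olshevsky, A. (2023). On the performance of temporal difference learning with neural networks. arXiv:2312.05397.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
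- Zhou, J., Wang, P., Lei, Y., Ying, Y., and Zhou, D.-X. (2026). Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.
- Zou, L. et al. (2025). Sampling complexity of TD and PPO in RKHS. arXiv:2509.24991.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 4.2

Let $\Omega$ be the event that the initialization is good and the conclusion of Lemma 5.4 holds. Then $\mathbb P(\Omega^c)\le C/T$, which proves the claim about the weights. With bars denoting averages over $t<T$,
$$\hat Q(\cdot\,;\overline W)-Q^\pi=\bigl(\hat Q(\cdot\,;\overline W)-f_{\bar\theta}\bigr)+(f_u-Q^\pi)+f_{\bar v}+f_{\bar y}.$$
We bound the squared norms of the four terms on $\Omega$.

Since $\|\bar\theta\|\le3R$, we may apply (5.3) and (5.4) with $a_j=a_j'=\|\bar\theta_j\|$. The first term is thus at most $K\Gamma$, which is at most $B^2/(\eta T)$ by (4.1). The second is at most $CB^2/(\eta T)$ by Lemma 5.2. The third is at most $CB^2/L$ by Lemma 5.4 and convexity. By Lemmas 5.2 and 5.3, the fourth contributes at most $300\sigma^2L^{1-1/d}/((1-\gamma)^2T)$ in expectation.

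Truncation does not increase the error. The event $\Omega^c$ contributes at most $C\bar Q^2/T\le C\Gamma\le CB^2/(\eta T)$. Since $L\le\eta T$, (4.2) follows. ∎

### A.2 Proof of Corollary 4.3

We have $\eta T\epsilon_0^2\le B^2$, so we use Theorem 4.2 with $\sqrt2B$ in place of $B$. With the problem parameters fixed,
$$\eta T=O(T^{d/(2d-1)}),\qquad\eta=O(T^{-(d-1)/(2d-1)}),\qquad\eta(\eta T)^{1-1/d}=O(1).$$
Hence $R^4\tau^2=O(\log^4T)$. Also,
$$\eta T(\eta^2+1/T)=O(T^{-(d-2)/(2d-1)}),$$
which decays polynomially because $d\ge3$. In cases (a), (b), and (c), the quantity $\eta T\kappa$ is $O(\log^{-14/3}T)$, $O(\log^{-5}T)$, and $O(\log^{-25/6}T)$, respectively. Thus $\eta T\Gamma\to0$, and (4.1) holds for large $T$.

In (4.2), the choice of $\eta$ gives $B^2/L\le B^2/L_*+\epsilon_0^2/(1-\gamma)$. Since $L\le L_*$, the second term is at most $B^2/L_*$. ∎

### A.3 Proof of Theorem 4.4

In this proof, $\mu$ is uniform on $\mathbb S$, and the symbols $\lesssim$, $\gtrsim$, $\asymp$ hide factors depending only on $d$. Assumption 4.1 holds with $c_0=\sqrt d$ by (B.1) below.

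**Hypotheses.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. Choose $n\gtrsim\rho^{-(d-1)}$ points $p_i\in\mathbb S$ with first coordinate at least $1/2$ and mutual distances greater than $2\rho$. The even functions
$$\psi_i(x)=\psi((x-p_i)/\rho)+\psi((-x-p_i)/\rho)$$
have disjoint supports and satisfy $\|\psi_i\|_\mu^2\asymp\rho^{d-1}$. For $J\subseteq\{1,\dots,n\}$, let $Q_J=h\sum_{i\in J}\psi_i$. Here $h=c'B\rho^{d/2}$, and $c'\le1/12$ is a small constant depending on $d$. In particular, $h\le\sigma/12$.

**Norm bound.** The hemispherical transform $\beta\mapsto\mathbb E_w[\mathbf 1\{w^\top x>0\}\beta(w)]$ multiplies spherical harmonics of odd degree $k$ by a number of modulus $\asymp k^{-d/2}$ (Rubin, 1999). Let $g$ be a smooth odd function with harmonic components $g_k$, and let $\mathsf L$ be the spherical Laplacian. Then $g$ is the transform of a scalar function $\beta$ with
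$$\mathbb E_w\beta(w)^2\lesssim\sum_kk^d\|g_k\|_\mu^2\le\|g\|_\mu^{3/2}\|\mathsf L^dg\|_\mu^{1/2}.$$
The last step uses Hölder's inequality and the eigenvalues $k(k+d-2)\ge k^2$ of $-\mathsf L$. The representation holds everywhere, since both sides are continuous.

Apply this to $g=x^{(i)}Q_J$, where $x^{(i)}$ is the $i$-th coordinate. Here $\|g\|_\mu\le h$ and $\|\mathsf L^dg\|_\mu\lesssim h\rho^{-2d}$. Since $Q_J=\sum_ix^{(i)}\cdot x^{(i)}Q_J$, we obtain a representation (2.2) with $\|Q_J\|_{\mathcal H}^2\lesssim h^2\rho^{-d}$. This is at most $B^2$ for small $c'$.

**Instances.** There is a single action. With probability $\gamma$ we set $x'=x$, and otherwise we draw $x'$ afresh from $\mu$. Then $d_{\rm TV}(P^k(x,\cdot),\mu)\le\gamma^k$, which gives the stated mixing time. Define
$$r_J=Q_J-\gamma PQ_J=(1-\gamma^2)Q_J-\gamma(1-\gamma)\mathbb E_\mu Q_J.$$
This linear map of $Q_J$ has norm at most $3(1-\gamma)$ in both $L^2(\mu)$ and $L^\infty$, so $|r_J|\le\sigma/4$. Given $x$, let the reward take the values $\pm\sigma/2$ with mean $r_J(x)$, independently of $x'$. Then $Q^\pi=Q_J$ and $|\zeta|\le\sigma/2+2h\le\sigma$.

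**Testing.** The law of the states does not depend on $J$. The reward probabilities lie in $[1/4,3/4]$, where the divergence between Bernoulli laws with parameters $p,p'$ is at most $\frac{16}3(p-p')^2$. If $J$ and $J'$ differ only in $i$, the Kullback–Leibler divergence between the two data laws is therefore at most
$$48T(1-\gamma)^2h^2\|\psi_i\|_\mu^2/\sigma^2\lesssim(c')^2.$$
For small $c'$, Pinsker's inequality bounds their total variation distance by $1/2$.

We finish with Assouad's argument. Draw $J$ uniformly. Guess whether $i\in J$ according to whether $\tilde Q$ is closer to $h\psi_i$ or to $0$ in $L^2(\mu)$ on the support of $\psi_i$. Each guess is wrong with probability at least $1/4$. A wrong guess costs at least $h^2\|\psi_i\|_\mu^2/4$ on that support. The average risk is thus $\gtrsim nh^2\rho^{d-1}\gtrsim B^2\rho^d$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.1

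For fixed $x\in\mathbb S$ and uniform $w$, the density of $w^\top x$ is at most $\sqrt{d/(2\pi)}$ when $d\ge3$. Hence
$$\mathbb P(|w^\top x|\le\rho)\le\sqrt d\,\rho.\tag{B.1}$$
For a threshold $\rho$ chosen below, let $S_j=\{x:|w_j^\top x|\le\rho\}$ and $J=\{j:a_j>\alpha\rho\}$. If $j\notin J$, then $I_j\le\mathbf 1_{S_j}$.

**Under Assumption 4.1.** Put $\bar m=\alpha^2m$ and $\rho=\bar m^{-1/3}$. Since $\mathbb E_\mu I_j\le c_0a_j/\alpha$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\mu\chi\le4c_0R\,\bar m^{-1/2},\qquad\mathbb E_\mu q\le16c_0R^2\bar m^{-1/2}.\tag{B.2}$$

Fix $j\le m/2$ and condition on $w_j$. The variables $\mu(S_j\cap S_k)$ with $k\le m/2$ and $k\ne j$ are independent and lie in $[0,1]$. By (B.1), their means are at most $\sqrt d\rho\,\mu(S_j)\le c_0\sqrt d\rho^2$. Lemma C.2(a) with $\nu=\ell$ and a union bound show that, with probability at least $1-1/T$,
$$\max_j\sum_{k=1}^m\mu(S_j\cap S_k)\le K(m\rho^2+\ell).$$
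This event does not depend on $a$ or $a'$. The largest row sum bounds the operator norm of the Gram matrix of the functions $\mathbf 1_{S_j}$. Therefore
$$\Bigl\|\sum_{j\notin J}a_j'I_j\Bigr\|_\mu^2\le KR^2(m\rho^2+\ell).$$
For the other neurons, Cauchy–Schwarz and $a_j\le a_j^2/(\alpha\rho)$ give
$$\Bigl\|\sum_{j\in J}a_j'I_j\Bigr\|_\mu^2\le\|a'\|^2\sum_{j\in J}\frac{c_0a_j}\alpha\le\frac{KR^4}{\alpha^2\rho}.$$
Combining these and dividing by $m$ proves the stated bound on $\|q\|_\mu^2$. Inequality (5.4) now follows from (B.2) and
$$\eta^{1/2}\bar m^{-1/2}=(\eta^2)^{1/4}(\bar m^{-2/3})^{3/4}\le\eta^2+\bar m^{-2/3},\qquad\eta\,\bar m^{-1/2}\le\eta^2+m^{-1}.$$

**For arbitrary $\mu$.** Take $\rho=m^{-1/3}$. By (B.1) and Lemma C.2(a), $\sum_j\mu(S_j)\le K(m\rho+\ell)$ with probability at least $1-1/T$. Also $|J|\le16R^2/\rho^2$. Hence $\mathbb E_\mu\chi\le KR^2\ell m^{-1/3}$. Since $q^2\le16R^2\chi$, we get
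$$(\mathbb E_\mu q)^2\le\|q\|_\mu^2\le KR^4\ell m^{-1/3}.$$
Together with $\eta\tau\le1$, this gives (5.4) with the second definition of $\kappa$. ∎

### B.2 Proof of Lemma 5.2

**Representation.** Let $\beta$ represent $f^\circ$ with $\mathbb E\|\beta\|^2\le B^2$. Put $\tilde\beta=\beta\,\mathbf 1\{\|\beta\|\le B\sqrt{m/\ell}\}$, and let $\tilde f$ be the function it represents. Then
$$\|\tilde f-f^\circ\|_\infty\le\mathbb E\|\beta-\tilde\beta\|\le B\sqrt{\ell/m}.$$
Set $u_j=b_j\tilde\beta(w_j)/\sqrt m$. Then $\|u\|^2$ is a sum of $m/2$ independent terms in $[0,2B^2/\ell]$, and its mean is at most $B^2$. Lemma C.2(a) with $\nu=\ell$ gives $\|u\|^2\le4B^2$.

Likewise, $f_u-\tilde f$ is a sum of $m/2$ independent centered elements of $L^2(\mu)$. Their norms are at most $4B/\sqrt{m\ell}$, and their total variance is at most $2B^2/m$. Lemma C.2(b) gives $\|f_u-\tilde f\|_\mu\le CB\sqrt{\ell/m}$. The claim follows from $\eta T\ell\le m$ and the hypothesis on $f^\circ$.

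**Effective dimension.** Put $\rho=9(L')^{-1/d}$. If $\rho>1$, then $\mathcal N(L')\le L'\operatorname{tr}\Sigma\le L'\le9(L')^{1-1/d}$.

Otherwise, take a maximal $\rho$-separated subset of $\mathbb S$, of size $n$. The balls of radius $\rho/2$ around its points are disjoint and lie in the shell with radii $1\pm\rho/2$. Comparing volumes gives
$$n\le2d(3/\rho)^{d-1}\le(9/\rho)^{d-1}=(L')^{1-1/d}.$$
Let $\hat x$ be a point of this set nearest to $x$. The vectors $\phi(\hat x)$ span a space of dimension at most $n$, so
$$\sum_{i>n}\lambda_i\le\mathbb E_\mu\|\phi(x)-\phi(\hat x)\|^2=\frac2m\sum_{j\le m/2}\mathbb E_\mu\bigl\|\mathbf 1\{w_j^\top x>0\}x-\mathbf 1\{w_j^\top\hat x>0\}\hat x\bigr\|^2.$$
A uniformly random hyperplane through the origin separates $x$ from $\hat x$ with probability at most $\rho/2$. Thus the summands lie in $[0,1]$ and have mean at most $\rho^2+\rho/2\le3\rho/2$. By Lemma C.2(a), $\sum_{i>n}\lambda_i\le3\rho+2\ell/m$ with probability at least $1-1/T$. Since $L'\ell\le m$ and $L'\ge1$,
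$$\mathcal N(L')\le n+3\rho L'+2\le30(L')^{1-1/d}.\qquad∎$$

### B.3 Proof of Lemma 5.3

Steps 1 and 2 are deterministic. By Lemma C.1, they remain valid when $A$ and $M$ are replaced by their transposes. Note that $\eta\le1/4$ by (5.1).

**Step 1: Powers of $M$.** Lemma C.1 gives $\|Mv\|^2\le\|v\|^2-\eta\mathcal E(f_v)$, so $M$ is a contraction. For a unit vector $v$, put $S=\eta\sum_{k<T}\mathcal E(f_{M^kv})$, and let $v'$ be the result of applying $M$ to $v$ a total of $T$ times. Telescoping gives $S\le1-\|v'\|^2\le1$. Moreover,
$$S\le1-\|v'\|^2\le2v^\top(v-v')=2\eta\sum_{k<T}v^\top AM^kv\le2\|f_v\|_\mu\sqrt{2\eta TS},$$
by Lemma C.1 and Cauchy–Schwarz. Hence $S\le8\eta T\|f_v\|_\mu^2$, and so
$$\eta^2\sum_{k<T}\|f_{M^kv}\|_\mu^2\le\frac\eta{1-\gamma}\min\{1,8\eta T\|f_v\|_\mu^2\}.\tag{B.3}$$
Summing the transposed version over an orthonormal eigenbasis of $\Sigma$ yields
$$\eta^2\sum_{k<T}\|M^k\Sigma^{1/2}\|_{\rm F}^2\le\frac{8\eta\,\mathcal N(\eta T)}{1-\gamma}.\tag{B.4}$$

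**Step 2: Partial sums.** Let $H_n=\eta\sum_{k<n}M^k$ and $Z_n=\Sigma^{1/2}H_n\Sigma^{1/2}$. For a unit vector $v$, put $h_n=H_n\Sigma^{1/2}v$. Then $h_0=0$, $\|f_{h_n}\|_\mu=\|Z_nv\|$, and $h_{n+1}=h_n-\eta(Ah_n-\Sigma^{1/2}v)$. By Lemma C.1,
$$\begin{aligned}\|h_{n+1}\|^2-\|h_n\|^2&\le-2\eta\mathcal E(f_{h_n})+2\eta\|Z_nv\|+\eta^2\bigl(4\mathcal E(f_{h_n})+2\bigr)\\&\le-\eta(1-\gamma)\|Z_nv\|^2+2\eta\|Z_nv\|+\frac\eta2\\&\le-\frac{\eta(1-\gamma)}2\|Z_nv\|^2+\frac{5\eta}{2(1-\gamma)}.\end{aligned}$$
Thus $\sum_{n<T}\|Z_nv\|^2\le5T/(1-\gamma)^2$, and the same holds for $Z_n^\top$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with $L\lambda_i\ge1$, and let $\Pi'=I-\Pi$. Then
$$\|Z_n\|_{\rm F}^2\le\|Z_n\Pi\|_{\rm F}^2+\|\Pi Z_n\|_{\rm F}^2+\|\Pi'Z_n\Pi'\|_{\rm F}^2.$$
Summed over $n<T$, the first two terms give at most $10T\operatorname{rank}(\Pi)/(1-\gamma)^2$. The third is at most
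$$\|\Pi'\Sigma^{1/2}\|_{\rm op}^2\|H_n\|_{\rm op}^2\|\Sigma^{1/2}\Pi'\|_{\rm F}^2\le\frac{(\eta T)^2}L\sum_{L\lambda_i<1}\lambda_i=\frac1{(1-\gamma)^2}\sum_{L\lambda_i<1}L\lambda_i.$$
Therefore $\sum_{n<T}\|Z_n\|_{\rm F}^2\le10T\mathcal N(L)/(1-\gamma)^2$.

**Step 3: The average.** We have $\bar y=T^{-1}\sum_{k<T}\zeta_kH_{T-1-k}\phi(x_k)$. The summands are martingale differences, and $x_k\sim\mu$. By (2.1),
$$\mathbb E\|f_{\bar y}\|_\mu^2\le\frac{\sigma^2}{T^2}\sum_{n<T}\|Z_n\|_{\rm F}^2.$$
Together with Step 2, this proves the first claim.

**Step 4: Uniform bounds.** Fix $t\le T$ and $\nu\ge\ell$. Let $U_0,\dots,U_{t-1}$ be matrices determined by the initialization, with $\|U_k\|_{\rm op}\le\eta$. Put $V=\sum_k\|U_k\Sigma^{1/2}\|_{\rm F}^2$. Lemma C.3 with $F_k=\|U_k\phi\|^2$ and $\lambda=\eta^{-2}$ shows that
$$\sum_{k<t}\|U_k\phi(x_k)\|^2\le2V+7\eta^2\tau\nu$$
with probability at least $1-e^{-\nu}$. Stop the martingale $\sum_k\zeta_kU_k\phi(x_k)$ just before this bound is exceeded. This rule is predictable for the filtration $\mathcal G_k\vee\sigma(x_k)$. Lemma C.2(b) then gives, with probability at least $1-3e^{-\nu}$,
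$$\Bigl\|\sum_{k<t}\zeta_kU_k\phi(x_k)\Bigr\|^2\le C\bigl(\min\{\sigma^2,\bar Q^2\}V\nu+\bar Q^2\eta^2\tau\nu^2\bigr).\tag{B.5}$$

First take $U_k=\eta M^{t-1-k}$ and $\nu=2\ell$, so that the sum is $y_t$. By (B.4), Lemma 5.2, and (5.1), the right side of (B.5) is at most $R^2$ when $C_1$ is large. A union bound over $t$ costs at most $3/T$.

Next, by Sauer's lemma, the pattern $(\mathbf 1\{w_j^\top x>0\})_j$ takes at most $(m/2+1)^d\le m^d$ values as $x$ varies. For a fixed pattern, $\phi(x)$ is linear in $x$. Hence there is a set $E$ of at most $dm^d$ vectors of norm at most 1 such that $\|f_y\|_\infty\le\sqrt d\max_{v\in E}|v^\top y|$ for all $y$.

For $v\in E$, take $U_k=\eta v^\top M^{t-1-k}$ and $\nu=d\ell$. The transposed version of (B.3) gives $V\le\eta/(1-\gamma)$. By (B.5) and (5.1),
$$|v^\top y_t|^2\le\frac{C\bar Q^2d^2\eta\ell}{1-\gamma}\le\frac{\omega^2}d$$
when $C_1$ is large. A union bound over $v$ and $t$ costs at most $3dm^dTe^{-d\ell}\le3/T$. ∎

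### B.4 Proof of Lemma 5.4

Let $e_t=\hat Q(\cdot\,;W(t))-Q^\pi$ and $D_t=\nabla_W\hat Q(x_t;W(t))-\phi(x_t)$. Since $\delta_t=\Delta e_t(z_t)-\zeta_t$, we have $v_{t+1}=v_t-\eta p_t$, where
$$p_t=\Delta e_t(z_t)\bigl(\phi(x_t)+D_t\bigr)-\zeta_tD_t-Ay_t.\tag{B.6}$$
For $t<0$, set $\theta_t=y_t=p_t=0$, $v_t=-u$, and $e_t=e_0$. Note that $\|u\|\le R$ when $C_1\ge4$.

Let $N$ be the smaller of $T$ and the first time at which one of
$$\|v_t\|\le R,\qquad\|y_t\|\le R,\qquad\|f_{y_t}\|_\infty\le\omega$$
fails. This is a stopping time for $(\mathcal G_t)$. For $0\le t<N$, we have $\|\theta_t\|\le3R$, $|\delta_t|\le7R$, and $\|Ay_t\|\le2\omega$.

**Step 1: Delayed energy inequality.** Expand $\|v_{t+1}\|^2$, substitute $v_t=v_{t-\tau}-\eta\sum_{k=t-\tau}^{t-1}p_k$ in the cross term, and use $2p_k^\top p_t\le\|p_k\|^2+\|p_t\|^2$. Summing over $t<n$ gives
$$\|v_n\|^2\le\|u\|^2+\eta\sum_{t<n}\bigl(-2v_{t-\tau}^\top p_t+3\eta\tau\|p_t\|^2\bigr).\tag{B.7}$$

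**Step 2: Freezing the weights.** Fix $t$, put $s=t-\tau$ and $\iota=\eta\tau R$, and suppose $s<N$. Decompose
$$e_s=f+g+h,\qquad f=f_{v_s},\qquad g=f_{y_s}.$$
Define $q$ and $\chi$ as in Section 5.1, with
$$a_j=\|\theta_{s,j}\|+R/\sqrt m,\qquad a_j'=\|\theta_{s,j}\|+\|v_{s,j}\|.$$
Both vectors have norm at most $4R$. The functions $f,g,h,q,\chi$ are $\mathcal G_s$-measurable. By (5.3),
$$|h|\le q+|f_u-Q^\pi|.\tag{B.8}$$

Now suppose that also $t<N$. Between times $s$ and $t$, each neuron moves by at most $7\iota/\sqrt m\le R/\sqrt m$. Hence $\|\theta_{t,j}\|\le a_j$. With $\xi_t=v_s^\top D_t$, inequality (5.2) gives
$$|\xi_t|\le q(x_t),\qquad\|D_t\|^2\le\chi(x_t).$$
We also have $\|e_t-e_s\|_\infty\le7\iota$ and $\|y_t-y_s\|\le4\iota$. These imply
$$|\Delta e_t-\Delta f-\Delta g-\Delta h|\le14\iota,\qquad\bigl|v_s^\top Ay_t-\mathbb E_\mu[f\Delta g]\bigr|\le8\iota\|f\|_\mu.$$
By (B.6),
$$-2v_s^\top p_t=-2\Delta e_t(z_t)\bigl(f(x_t)+\xi_t\bigr)+2\zeta_t\xi_t+2v_s^\top Ay_t,$$
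$$\|p_t\|^2\le3\Delta e_t(z_t)^2+12R^2\chi(x_t)+12\omega^2.$$
Substituting the preceding estimates and $|\Delta g|\le2\omega$, we obtain
$$-2v_s^\top p_t+3\eta\tau\|p_t\|^2\le F_t(z_t)+2\zeta_t\xi_t-\xi_t^2.\tag{B.9}$$
Here, for a large absolute constant $C_2$,
$$F_t=-2f\Delta f-2f\Delta h-2\bigl(f\Delta g-\mathbb E_\mu[f\Delta g]\bigr)+G_t,$$
$$\begin{aligned}G_t=C_2\Bigl[&\iota\bigl(|f|+\|f\|_\mu\bigr)+q\bigl(q+|\Delta f|+|\Delta h|+\omega+\iota\bigr)\\&+\eta\tau\bigl((\Delta f)^2+(\Delta h)^2+\omega^2+\iota^2+R^2\chi\bigr)\Bigr].\end{aligned}$$
We use this definition whenever $s<N$, and set $F_t=0$ otherwise. Then $F_t$ is $\mathcal G_{t-\tau}$-measurable.

**Step 3: Drift.** Suppose $s<N$. The quantities $|f|,|g|,|h|,q,\omega,\iota$ are all at most $6R$. Hence $0\le G_t\le CR^2$ and $|F_t|\le CR(|f|+\|f\|_\mu)+G_t$, which gives
$$\mathbb E_\mu F_t^2\le CR^2\bigl(\|f\|_\mu^2+\mathbb E_\mu G_t\bigr).$$
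Choose $\lambda=(1-\gamma)/(C_3R^2)$ with $C_3$ a large absolute constant. Then
$$\lambda|F_t|\le1,\qquad\lambda\,\mathbb E_\mu F_t^2\le\tfrac14\mathcal E(f)+\mathbb E_\mu G_t.$$
By Lemma C.1, $2|\mathbb E_\mu[f\Delta h]|\le\frac14\mathcal E(f)+8\|h\|_\mu^2$. Consequently
$$\mathbb E_\mu[F_t+\lambda F_t^2]\le-\tfrac32\mathcal E(f)+8\|h\|_\mu^2+2\,\mathbb E_\mu G_t.$$

To bound the last term, use $\|f\|_\mu^2\le\mathcal E(f)/(1-\gamma)$, $\|\Delta f\|_\mu^2\le2\mathcal E(f)$, and $\|\Delta h\|_\mu\le2\|h\|_\mu$. Since $\eta\tau\le c_1$ is small, Young's inequality gives
$$2\,\mathbb E_\mu G_t\le\tfrac12\mathcal E(f)+C\Bigl(\frac{\iota^2}{1-\gamma}+\eta\tau\omega^2+\|h\|_\mu^2+\|q\|_\mu^2+\omega\,\mathbb E_\mu q+\eta\tau R^2\,\mathbb E_\mu\chi\Bigr).$$
The first two terms in the parentheses are at most $\Gamma$ and $d^3\Gamma$. By (B.8) and (5.4), we conclude that
$$\mathbb E_\mu[F_t+\lambda F_t^2]\le-\mathcal E(f_{v_{t-\tau}})+C\|f_u-Q^\pi\|_\mu^2+K\Gamma.\tag{B.10}$$

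**Step 4: Concentration.** Apply Lemma C.3 to $(F_t)$ with $\nu=\ell$. It holds with probability at least $1-1/T$, and its deviation term is $7\tau\ell/\lambda\le CT\Gamma$.

Next, $\xi_t$ is determined by $\mathcal G_t$ and $x_t$, while $\zeta_t$ is conditionally centered with $|\zeta_t|\le2R$. By Hoeffding's lemma,
$$\exp\Bigl(\frac1{8R^2}\sum_{t<\min\{n,N\}}(2\zeta_t\xi_t-\xi_t^2)\Bigr)$$
is a supermartingale in $n$. By Ville's inequality, with probability at least $1-1/T$, the sum is at most $8R^2\ell\le8T\Gamma$ for all $n$.

On these two events, (B.7), (B.9), and (B.10) give, for every $n\le N$,
$$\|v_n\|^2+\eta\sum_{t<n}\mathcal E(f_{v_{t-\tau}})\le\|u\|^2+C\eta T\|f_u-Q^\pi\|_\mu^2+K\eta T\Gamma\le C_4B^2.\tag{B.11}$$
The last step uses Lemma 5.2 and (4.1) with $c_1\le1/K$. The constant $C_4$ is absolute and does not depend on $C_1$. Taking $C_1\ge C_4$ gives $\|v_N\|\le R$.

On the event of Lemma 5.3, the other two conditions defining $N$ also hold at time $N$. Hence $N=T$, which proves the bound on $\theta_t$. Finally, (B.11) with $n=T$ gives
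$$\frac1T\sum_{t<T}\|f_{v_t}\|_\mu^2\le\frac{C_4B^2}{(1-\gamma)\eta T}+\frac{\tau R^2}T\le\frac{CB^2}L,$$
because $\tau R^2/T\le\Gamma\le B^2/(\eta T)$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** For $f,g\in L^2(\mu)$,
$$\mathcal E(f)\ge(1-\gamma)\|f\|_\mu^2,\qquad\|\Delta f\|_\mu^2\le2\mathcal E(f),$$
$$|\mathbb E_\mu[f\Delta g]|\le\min\bigl\{\|f\|_\mu\|\Delta g\|_\mu,\ \|g\|_\mu\|\Delta f\|_\mu\bigr\}.$$
Consequently, for $A'\in\{A,A^\top\}$ and all vectors $u,v$,
$$v^\top A'v=\mathcal E(f_v),\qquad|u^\top A'v|\le\|f_u\|_\mu\sqrt{2\mathcal E(f_v)},\qquad\|A'v\|^2\le2\mathcal E(f_v).$$

*Proof.* The points $x$ and $x'$ have the same law. The first inequality follows from Cauchy–Schwarz. The second follows from the identity $2\mathcal E(f)=(1-\gamma^2)\|f\|_\mu^2+\|\Delta f\|_\mu^2$. For the third, apply Cauchy–Schwarz to each side of
$$\mathbb E_\mu[f\Delta g]=\mathbb E_\mu\bigl[g(x')(f(x')-\gamma f(x))\bigr],$$
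noting that $f(x')-\gamma f(x)$ has the same second moment as $\Delta f$. The matrix statements follow because $\|f_u\|_\mu\le\|u\|$. ∎

**Lemma C.2.** Let $\nu\ge1$.

(a) If $X$ is a sum of independent variables with values in $[0,b]$, then $X\le2\mathbb EX+b\nu$ with probability at least $1-e^{-\nu}$.

(b) Let $X$ be a finite sum of martingale differences in a separable Hilbert space. Suppose that, almost surely, their norms are at most $b$ and their conditional second moments sum to at most $V$. Then $\|X\|\le C(\sqrt{V\nu}+b\nu)$ with probability at least $1-2e^{-\nu}$.

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{X/b}\le e^{2\mathbb EX/b}$. Markov's inequality gives (a). Part (b) is the Bernstein form of Theorem 3.4 in Pinelis (1994). ∎

**Lemma C.3.** Let $\lambda>0$ and $\nu\ge\ell$. For $0\le t<T$, let $F_t$ be a $\mathcal G_{t-\tau}$-measurable random function of $z$ with $\lambda|F_t|\le1$. Conditionally on the initialization, with probability at least $1-e^{-\nu}$, all $n\le T$ satisfy
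$$\sum_{t<n}F_t(z_t)\le\sum_{t<n}\mathbb E_\mu[F_t+\lambda F_t^2]+\frac{7\tau\nu}\lambda.$$

*Proof.* By Assumption 2.1, the law of $z_t$ given $\mathcal G_{t-\tau}$ is within total variation distance $2^{-\ell}\le1/T$ of $\mu$. For $t\le\tau$ it equals $\mu$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the variable
$$X_t=\lambda F_t(z_t)-\lambda\,\mathbb E_\mu[F_t+\lambda F_t^2]-3/T$$
satisfies $\mathbb E[e^{X_t}\mid\mathcal G_{t-\tau}]\le1$. It is also $\mathcal G_{t+1}$-measurable. Along each residue class modulo $\tau+1$, the partial products of $e^{X_t}$ therefore form a supermartingale.

At most $T$ classes are nonempty. By Ville's inequality and a union bound, with probability at least $1-e^{-\nu}$, all partial sums of $X_t$ in all classes are at most $\nu+\log T\le2\nu$. Adding the classes and using $2(\tau+1)\nu+3\le7\tau\nu$ completes the proof. ∎
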